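\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\cost}{\mathrm{cost}}

\title{A Short Proof that Predictive Complexity Attains the
  Generalized Entropy Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Ghosh and Nandakumar showed that, in a strongly regular mixable game,
the predictive complexity per symbol of a stationary ergodic binary
process converges almost surely to the generalized entropy. We give a
short proof of this theorem which uses no martingales and no
Shannon-McMillan-Breiman theorem. We start a fresh copy of a predictor
at every instant, and aggregate the copies. A one-line recursion for
their total weight then reduces the theorem to Birkhoff's ergodic
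theorem for functions with finitely many values. Strong regularity is
not needed.

In a separate final section we remove mixability as well, and prove
the Shannon-McMillan-Breiman theorem for generalized entropy in every
regular game.
\end{abstract}

\section{Introduction}

In online prediction, bits are revealed one at a time. Before each
bit, a predictor announces a forecast, and a loss function then
charges it according to the outcome. Vovk and Watkins \cite{VW98}
showed that a \emph{mixable} game has a semicomputable loss process
$\K$ which is least up to an additive constant. This is the
\emph{predictive complexity} of the game. If the bits are drawn from a
stationary distribution, there is a second measure of
unpredictability: the least expected loss per symbol $H$, called the
\emph{generalized entropy}. Kalnishkan et al.\ \cite{KVV04} related
the two for Bernoulli distributions. Ghosh and Nandakumar
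\cite[Theorem 6]{GN12} showed that
\[
\lim_{n\to\infty}\frac{\K(X_0\dots X_{n-1})}{n}=H
\qquad\text{almost surely}
\]
for every stationary ergodic process $X$, provided that the game is
mixable and \emph{strongly regular}. The latter condition asks for
continuity of the optimal forecast and a uniform integrability
property of its losses.

Their upper bound comes from a Shannon-McMillan-Breiman theorem for
generalized entropy, proved through the convergence of conditional
probabilities and Vitali's theorem. Their lower bound uses an estimate
on the increments of $\K$ and the martingale strong law. The closest
other arguments are the sandwich proof of Algoet and Cover \cite{AC88}
for log-loss, and the pathwise optimality theorems of Algoet
\cite{Alg94} and van Handel \cite{vH12} for dominated losses. Along
these lines, a lower bound takes three steps. One constructs the best
predictor which sees the infinite past, identifies its expected loss
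with $H$ by martingale convergence, and shows that no predictor beats
it on typical paths. For log-loss there are also proofs without
martingales \cite{OW83}, \cite{Tal25}, which rely on covering and
counting arguments. Our proof needs none of these steps.

The paper makes three contributions.

\begin{enumerate}
\item We prove the almost sure lower bound directly from the fact that
  a predictor with finite memory loses at least $H$ \emph{in
  expectation}. That fact is recorded in Section \ref{sec:entropy}.
  The new argument is Lemma \ref{lem:lower} in Section
  \ref{sec:lower}.

\item We deduce the theorem of Ghosh and Nandakumar, without strong
  regularity, in Section \ref{sec:main}. The upper bound uses only the
  familiar finite-memory approximation, as in \cite{AC88}. The proof
  of the main theorem ends there.

\item In Section \ref{sec:smb} we extend the result to games which are
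  not mixable. We also remove strong regularity from the
  Shannon-McMillan-Breiman theorem of \cite[Theorem 4]{GN12}. This
  last extension is the only place where we use a martingale.
\end{enumerate}

The ingredients of Lemma \ref{lem:lower} have their own history,
although we know of no earlier proof which combines them for this
purpose. Exponential mixing is Vovk's aggregating algorithm
\cite{Vovk98}. Hazan and Seshadhri \cite{HS09} aggregate copies of an
algorithm started at all possible times. A sum of weights over all
starting times is known in change-point detection as the
Shiryaev-Roberts statistic \cite{Rob66}. Extending the past to obtain
a monotone sequence, and then comparing expectations by stationarity,
is in the spirit of Loynes's stability argument for queues
\cite{Loy62} and Garsia's proof of the maximal ergodic theorem
\cite{Gar65}.

\section{Preliminaries}

Let $\Sigma=\{0,1\}$. We write $\Sigma^*$ for the set of finite
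strings, $\Lambda$ for the empty string, and $x_i^j$ for $x_i\dots
x_j$. We put $0\cdot\infty=0$.

A \emph{game} has a space $\Gamma$ of predictions and a loss function
$\lambda:\Sigma\times\Gamma\to[0,\infty]$. A \emph{strategy} is a map
$\wp:\Sigma^*\to\Gamma$, and its loss on a string $x$ is
$\Loss(x,\wp)=\sum_{i<|x|}\lambda(x_i,\wp(x_0^{i-1}))$.

\begin{definition}
A game is \emph{regular} if $\Gamma$ is compact, $\lambda$ is
continuous, some prediction has both losses finite, and every $\gamma$
with $\lambda(b,\gamma)=\infty$ is a limit of predictions $\gamma_i$
with $\lambda(b,\gamma_i)<\infty$.\footnote{In \cite{GN12} the loss is
  also required to be convex, which we do not need. A strongly regular
  game is, in particular, regular.}
\end{definition}

A \emph{superscore} is a pair $s=(s_0,s_1)\in[0,\infty]^2$ such that,
for some $\gamma$, we have $s_b\ge\lambda(b,\gamma)$ for both $b$. Let
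$S$ be the set of superscores with both coordinates finite. We use
regularity only through the following consequence. For every $\gamma$,
there are $s^1,s^2,\dots\in S\cap\Q^2$ with
\begin{equation}
\label{eq:approx}
\limsup_{i\to\infty}s^i_b\le\lambda(b,\gamma)\qquad(b=0,1).
\end{equation}
Indeed, if both losses of $\gamma$ are finite, round them up. If
exactly one is infinite, then by continuity both losses of $\gamma_i$
are eventually finite, and we round these up. If both are infinite,
any point of $S\cap\Q^2$ will do.

The \emph{increment} of a function $L$ on $\Sigma^*$ at $x$ is the
pair $(L(x0)-L(x),\,L(x1)-L(x))$. For $D\subseteq[0,\infty)^2$, we
call $L$ a \emph{$D$-process} if $L(\Lambda)=0$ and all its increments
lie in $D$. Such a process is finite and nonnegative, and it does not
decrease when a string is extended on the right.

\begin{definition}
A \emph{superloss process} is an upper semicomputable function on
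$\Sigma^*$ which vanishes at $\Lambda$ and whose increments are
superscores. A superloss process $\K$ is a \emph{predictive
complexity} if $\K\le L+O(1)$ for each superloss process $L$.
\end{definition}

For a large integer $B$, the function $x\mapsto B|x|$ is a superloss
process. Hence $\K$ is finite, and so it is an $S$-process.

\begin{definition}
Let $\eta>0$. The \emph{$\eta$-mixture} of pairs $s^1,\dots,s^r$, with
nonnegative weights $w_1,\dots,w_r$ summing to $1$, is the pair $s$
given by
\[
e^{-\eta s_b}=\sum_j w_j\,e^{-\eta s^j_b}\qquad(b=0,1).
\]
A game is \emph{mixable} if, for some $\eta>0$, its set of superscores
is closed under $\eta$-mixtures.
\end{definition}

This is the $\beta$-mixability of \cite{GN12}, with $\beta=e^{-\eta}$.
A mixture of finite pairs is finite, so in a mixable game $S$ too is
closed under $\eta$-mixtures.

Throughout, the game is regular and $P$ is a stationary ergodic
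distribution. As usual, we extend $P$ to the two-sided space
$\Sigma^{\Z}$, where it remains stationary and ergodic \cite[Fact
4.3.2]{Dow11}. Let $X_i$ be the coordinates and $T$ the left shift,
and write $P(x)=P(X_0^{|x|-1}=x)$. Birkhoff's theorem \cite{Shi96}
states that $\frac1n\sum_{i<n}F\circ T^i\to\E F$ almost surely for
integrable $F$. We apply it only to functions with finitely many
values.

\section{Entropy and Finite Memory}
\label{sec:entropy}

The \emph{$n$-step generalized entropy} is
$H_n=\inf_\wp\E\,\Loss(X_0^{n-1},\wp)$, and the \emph{generalized
entropy} is $H=\lim_n H_n/n$. In this section we express $H$ through
predictors with finite memory. The existence of the limit is shown as
in \cite{GN12}.

\begin{definition}
Let $D\subseteq[0,\infty)^2$ be nonempty. A \emph{rule} with values in
$D$ is a map $f=(f_0,f_1):\Sigma^k\to D$, for some $k\ge0$. Its cost
is
\[
\cost(f)=\E\,f_{X_0}(X_{-k}^{-1}).
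\]
We write $H(D)$ for the infimum of this cost over all $k$ and all such
$f$.
\end{definition}

\begin{lemma}
\label{lem:entropy}
The limit $H$ exists, and $H=H(S)=H(S\cap\Q^2)<\infty$.
\end{lemma}

\begin{proof}
Let $H_{1|k}$ be the infimum of $\E\,\lambda(X_0,\phi(X_{-k}^{-1}))$
over all $\phi:\Sigma^k\to\Gamma$. It is finite by regularity, and
nonincreasing in $k$ because $\phi$ may ignore the oldest bit. A
strategy is a free choice of one such $\phi$ for each $k$, so
stationarity gives $H_n=\sum_{k<n}H_{1|k}$. Thus $H=\inf_k H_{1|k}$.
The expectations here are finite sums. By (\ref{eq:approx}) and the
definition of a superscore, $H_{1|k}$ is therefore also the infimum of
the costs of rules $\Sigma^k\to S$, and of rules $\Sigma^k\to
S\cap\Q^2$. \qed
\end{proof}

\section{A Lower Bound on the Loss Rate}
\label{sec:lower}

We now show that no process beats the finite-memory rules on a set of
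positive probability. Imagine that a new copy of the process is
started at each instant. After a string $x$ there is one copy for each
suffix of $x$, and we weight it by how far it is ahead of a target
loss rate $c$. The mixture of the copies is itself a rule, so on
average it misses any target $c<H(D)$. This keeps the total weight
from escaping to infinity, and the total weight bounds the weight of
the original copy.

\begin{lemma}
\label{lem:lower}
Let $D\subseteq[0,\infty)^2$ be closed under $\eta$-mixtures, and let
$L$ be a $D$-process. Then, almost surely,
\[
\liminf_{n\to\infty}\frac{L(X_0^{n-1})}{n}\ge H(D).
\]
\end{lemma}

\begin{proof}
Fix $c<H(D)$, and define
\[
W(y)=e^{\eta(c|y|-L(y))},\qquad
R(x)=\sum_{y\text{ a suffix of }x}W(y).
\]
The sum includes $y=x$ and $y=\Lambda$, and $W(\Lambda)=1$. Let
$f(x)\in D$ be the $\eta$-mixture of the increments of $L$ at the
suffixes $y$ of $x$, with weights $W(y)/R(x)$. The nonempty suffixes
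of $xb$ are exactly the strings $yb$. Hence
\begin{equation}
\label{eq:rec}
R(xb)-1=R(x)\,e^{\eta(c-f_b(x))}.
\end{equation}

Put $R_n=R(X_{-n}^{-1})$. Each $R_n$ takes finitely many values, and
$1<R_1\le R_2\le\cdots$, since a longer past has more suffixes. Take
logarithms in (\ref{eq:rec}) with $x=X_{-n}^{-1}$ and $b=X_0$, and
then take expectations. The restriction of $f$ to $\Sigma^n$ is a
rule, so it costs at least $H(D)$. By stationarity, $R(X_{-n}^{0})$
has the same distribution as $R_{n+1}$. Thus, for every $n\ge1$,
\[
0<\eta\,(H(D)-c)\le\E\ln R_n-\E\ln(R_{n+1}-1)
\le\E\ln\frac{R_n}{R_n-1}.
\]
The last integrand decreases with $n$. If $R_n\to\infty$ almost
surely, its expectation would tend to $0$ by dominated convergence. So
there is a constant $C$ for which the event $A=\{\sup_n R_n\le C\}$
has positive probability.

Whenever $T^n\omega\in A$, we have $W(\omega_0^{n-1})\le
R(\omega_0^{n-1})=R_n(T^n\omega)\le C$, that is,
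\[
L(\omega_0^{n-1})\ge cn-\eta^{-1}\ln C.
\]
By Birkhoff's theorem, for almost every $\omega$ these times
$n_1<n_2<\cdots$ satisfy $j/n_j\to P(A)>0$, and so $n_j/n_{j+1}\to1$.
Since $L$ is nonnegative and nondecreasing along $\omega$, for $n_j\le
n<n_{j+1}$ we get
\[
\frac{L(\omega_0^{n-1})}{n}\ge\frac{L(\omega_0^{n_j-1})}{n_{j+1}}
\ge\frac{cn_j-\eta^{-1}\ln C}{n_{j+1}}\longrightarrow c.
\]
Finally, let $c$ increase to $H(D)$ along a sequence. \qed
\end{proof}

\section{Predictive Complexity of Mixable Games}
\label{sec:main}

The main theorem now follows. It contains Theorem 6 of \cite{GN12}.

\begin{theorem}
\label{thm:main}
Let $\K$ be a predictive complexity of a regular mixable game, and let
$P$ be a stationary ergodic distribution with generalized entropy $H$.
Then, $P$-almost surely,
\[
\lim_{n\to\infty}\frac{\K(X_0^{n-1})}{n}=H.
\]
\end{theorem}

\begin{proof}
(A) Upper bound. Let $\epsilon>0$. By Lemma \ref{lem:entropy}, there
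is a rule $f:\Sigma^k\to S\cap\Q^2$ with $\cost(f)<H+\epsilon$. Define
\[
L_f(x)=\sum_{0\le i<|x|}f_{x_i}(x_{i-k}^{i-1}),
\]
where bits of $x$ with negative index are read as $0$. As $f$ is a
finite table of rational superscores, $L_f$ is a computable superloss
process. Hence $\K\le L_f+O(1)$. Apart from its first $k$ terms,
$L_f(X_0^{n-1})$ is the Birkhoff sum of the function
$f_{X_0}(X_{-k}^{-1})$. So, almost surely,
\begin{equation}
\label{eq:markov}
\lim_{n\to\infty}\frac{L_f(X_0^{n-1})}{n}=\cost(f)<H+\epsilon.
\end{equation}
Letting $\epsilon\to0$ along a sequence gives
$\limsup_n\K(X_0^{n-1})/n\le H$.

(B) Lower bound. Apply Lemma \ref{lem:lower} with $D=S$ and $L=\K$,
and recall that $H(S)=H$. \qed
\end{proof}

\begin{remark}
The proof in \cite{GN12} bounds the conditional expectation of the
$n$th increment of $\K$ from below by $H_{1|n}$. The superscore
property gives this inequality only after averaging over histories,
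since some histories may be easier to continue than others. Lemma
\ref{lem:lower} needs only the averaged inequality.
\end{remark}

\begin{example}
The log-loss game. Here $S=\{s\in[0,\infty)^2:
e^{-s_0}+e^{-s_1}\le1\}$ is closed under $1$-mixtures, and $H$ is the
Shannon entropy rate in nats. The same two steps prove the classical
Shannon-McMillan-Breiman theorem, $-\frac1n\ln P(X_0^{n-1})\to H$. For
the lower bound, apply Lemma \ref{lem:lower} to the $S$-process
\[
L(x)=-\ln\frac{P(x)+2^{-|x|}}{2}\le-\ln P(x)+\ln2.
\]
For the upper bound, note that $\sum_{|x|=n}e^{-L_f(x)}\le1$. So the
strings of length $n$ with $P(x)<n^{-2}e^{-L_f(x)}$ have total
probability at most $n^{-2}$. The Borel-Cantelli lemma and
(\ref{eq:markov}) finish the proof.
\end{example}

\section{A Shannon-McMillan-Breiman Theorem for All Regular Games}
\label{sec:smb}

This section is not needed for Theorem \ref{thm:main}. We first remove
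mixability from the lower bound. To do so we pass to bounded losses
and mix with a small $\eta$, an idea used by Kalnishkan and Vyugin
\cite{KV08} in their study of weak mixability.

\begin{lemma}
\label{lem:general}
In any regular game, every strategy $\wp$ satisfies
$\liminf_n\Loss(X_0^{n-1},\wp)/n\ge H$ almost surely.
\end{lemma}

\begin{proof}
Let $\epsilon>0$. By (\ref{eq:approx}), for each bit $b$ there is
$t^b\in S$ with $t^b_b\le\inf_\gamma\lambda(b,\gamma)+\epsilon$. Let
$B$ be the largest coordinate of $t^0$ and $t^1$, and put
$S_B=S\cap[0,B]^2$. For each $\gamma$, some point of $S_B$ exceeds the
losses of $\gamma$ by at most $\epsilon$ in each coordinate. If both
losses are at most $B$, take the losses themselves, and if
$\lambda(1-b,\gamma)>B$, take $t^b$. Hence there is an $S_B$-process
$L$ with $L(x)\le\Loss(x,\wp)+\epsilon|x|$.

Let $D$ be the set of all $\eta$-mixtures of points of $S_B$. It
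contains $S_B$ and is closed under $\eta$-mixtures. We have $-\ln
u\ge1-u$ for $u>0$, and $1-e^{-v}\ge v-v^2/2$ for $v\ge0$. So a
mixture $s$ of points $s^j\in S_B$ satisfies
\[
s_b\ge\sum_j w_j s^j_b-\eta B^2/2\qquad(b=0,1).
\]
Given a rule with values in $D$, replace its value at each $x$ by the
constituent $s^j$ which minimizes $P(x0)s^j_0+P(x1)s^j_1$. This yields
a rule with values in $S$, and raises the cost by at most $\eta
B^2/2$. Thus $H(D)\ge H-\eta B^2/2$. By Lemma \ref{lem:lower}, the
lower limit in question is almost surely at least $H-\eta
B^2/2-\epsilon$. Let $\eta\to0$ and then $\epsilon\to0$, along
sequences. \qed
\end{proof}

Call a strategy \emph{optimal} if it attains $H_n$ for every $n$. The
next lemma replaces the integrability hypothesis of \cite{GN12}.

\begin{lemma}
\label{lem:tail}
If $\wp$ is optimal and $\ell_n=\lambda(X_n,\wp(X_0^{n-1}))$, then
\[
\sum_{n\ge1}\E\big[\min(\ell_n/n,1)^2\big]<\infty.
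\]
\end{lemma}

\begin{proof}
The function
$h(u)=\inf_\gamma[(1-u)\lambda(0,\gamma)+u\lambda(1,\gamma)]$ is
concave on $[0,1]$, with values in some bounded interval $[0,M]$. So
$h'$ exists almost everywhere, and $\int_0^1|h'|\le2M$. Let $U$ be
uniform on $(0,1)$, and put $Z=M+|h'(U)|$. Then $\E Z\le3M$.

Fix $x\in\Sigma^n$ with $P(x)>0$. Put $p=P(x1)/P(x)$ and
$s_b=\lambda(b,\wp(x))$. Then
\begin{equation}
\label{eq:bayes}
(1-p)s_0+ps_1=h(p),
\end{equation}
since otherwise a change of $\wp$ at $x$ would give an expected loss
below $H_{n+1}$. Suppose that $0<p<1$. The line
$u\mapsto(1-u)s_0+us_1$ lies above $h$ and touches it at $p$. Its
slope $s_1-s_0$ is therefore at most $h'(u)$ for $u<p$, and at least
$h'(u)$ for $u>p$. Hence, almost surely,
\begin{align*}
s_1&=h(p)+(1-p)(s_1-s_0)\le Z&&\text{if }U<p,\\
s_0&=h(p)-p\,(s_1-s_0)\le Z&&\text{if }U>p.
\end{align*}
So, given $X_0^{n-1}=x$, the loss $\ell_n$ is stochastically dominated
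by $Z$. This also holds for $p\in\{0,1\}$, when $\ell_n=h(p)\le M$
almost surely. The sum in the statement is thus at most
$\E\int_0^\infty\min(Z/t,1)^2\,dt=2\,\E Z$. \qed
\end{proof}

We will use the martingale strong law \cite[Section VII.5]{Shi96}: if
$\xi_n$ are martingale differences with $\sum_n\E\xi_n^2/n^2<\infty$,
then $\frac1n\sum_{i\le n}\xi_i\to0$ almost surely.

\begin{theorem}
\label{thm:smb}
For every regular game and every stationary ergodic distribution, the
following hold.
\begin{enumerate}
\item If the game has a predictive complexity $\K$, then
  $\K(X_0^{n-1})/n\to H$ almost surely.
\item If $\wp$ is an optimal strategy, then
  $\Loss(X_0^{n-1},\wp)/n\to H$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
Since its increments are superscores, $\K$ is at least the loss of
some strategy. So Lemma \ref{lem:general} gives both lower bounds.
Part (A) of the proof of Theorem \ref{thm:main} did not use
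mixability, and the first statement follows.

For the remaining upper bound, take $f$ as in (\ref{eq:markov}), and
put
\[
m_n=L_f(X_0^{n})-L_f(X_0^{n-1}),\qquad Y_n=\min(\ell_n,n)-m_n.
\]
The values of $f$ are superscores, so (\ref{eq:bayes}) gives
$\E[Y_n\mid X_0^{n-1}]\le0$. The $m_n$ are uniformly bounded, so Lemma
\ref{lem:tail} gives $\sum_{n\ge1}\E Y_n^2/n^2<\infty$. The strong law
for $\xi_n=Y_n-\E[Y_n\mid X_0^{n-1}]$ now shows that
$\limsup_n\frac1n\sum_{i<n}Y_i\le0$ almost surely. Lemma
\ref{lem:tail} also gives $\sum_n P(\ell_n>n)<\infty$. So, almost
surely, the truncation changes only finitely many of the losses
$\ell_n$, each of which is finite. By (\ref{eq:markov}),
\[
\limsup_{n\to\infty}\frac{\Loss(X_0^{n-1},\wp)}{n}
\le\cost(f)<H+\epsilon
\]
almost surely, and $\epsilon>0$ was arbitrary. \qed
\end{proof}

\end{document}
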